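# A Short Proof of Near-Optimal Regret for Policy Optimization in Contextual MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that `OPO-CMDP`, the policy optimization algorithm of Levy, Rosenberg, Cohen and Mansour for stochastic contextual MDPs, has regret $\widetilde O(H^4\sqrt{T|S||A|\log(|\mathcal F||\mathcal P|)})$ with high probability. The algorithm, its parameters and the assumptions are unchanged. Earlier proofs analyze the two regression oracles separately, and then move between the true and the estimated dynamics by change-of-measure lemmas. We handle both oracles with one supermartingale, and obtain every estimate that the bonuses require by completing one square. The argument works for all bonus parameters, so it also recovers the $H^{3/2}$ dependence recently proved for a retuned algorithm.

## 1 Introduction

A *Contextual Markov Decision Process* (CMDP; Hallak et al., 2015) assigns an MDP to every value of an observed *context*. In the stochastic model, each of $T$ episodes starts with an independently drawn context, and the learner acts for $H$ steps in the corresponding MDP. Its *regret* is measured against a policy that is optimal in every context.

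Contexts may never repeat, so the learner has to generalize. Under *offline function approximation* it holds a class $\mathcal F$ containing the true losses and a class $\mathcal P$ containing the true dynamics. It fits the first by least squares and the second by maximum likelihood.

Levy et al. (2026a) proved that their algorithm `OPO-CMDP` has regret $\widetilde O(H^4\sqrt{T|S||A|\log(|\mathcal F||\mathcal P|)})$ in this setting. The difficulty is that its exploration bonuses use visit counts computed under the *estimated* dynamics, while the data and the regret are generated by the *true* dynamics. A proof has to show that a large estimated count forces a small loss error and a small transition error. It also has to show that the estimated count is not much smaller than the true one.

**Table 1.** The source of each statistical ingredient. The middle column lists tools from Sections 2 and 3 of Levy et al. (2026b), in their numbering.

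| Ingredient | Levy et al. (2026a) | Levy et al. (2026b) | This work |
|---|---|---|---|
| Least squares guarantee | Cited from Levy et al. (2024) | Cited from Levy et al. (2024) | Lemma 4.3 |
| Likelihood guarantee | Cited from Levy et al. (2024) | Lemma 3.4, via Foster et al. (2021) | Lemma 4.3 |
| Loss error against estimated count | Value change of measure | Value change of measure (Cor. 3.2) | Lemma 4.4 |
| Transition error against estimated count | Value change of measure | Conditional data processing (Lemma 3.5) | Lemma 4.4 |
| True against estimated count | Inverted change of measure, three cases | Change of measure for events (Cor. 3.2) | Lemma 4.4 |

**Main contributions.** We prove the theorem of Levy et al. (2026a) with the five ingredients of Table 1 replaced by two short lemmas. We give every candidate pair $(f,P)$ a single multiplicative score on each episode. The first lemma shows that the pair returned by the oracles has expected scores close to one. The second lemma bounds the expected score by a sum over one layer, and completing a square in that sum yields all three statements about counts at once. The AM–GM inequality then bounds the bonus from both sides, without a case analysis.

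The only results used without proof are four textbook facts, stated in Appendix B: the regret bound of exponential weights, Hoeffding's lemma, and the inequalities of Ville and Azuma. We claim no new regret rate.

### 1.1 Related Literature

**Contextual RL.** With offline oracles, $\sqrt T$ regret was first obtained under minimum reachability (Levy and Mansour, 2023) and under bounded Eluder dimension (Levy et al., 2024). Qian et al. (2024) removed these assumptions at the price of higher powers of $|S|$ and $|A|$. Levy et al. (2026a) reduced that dependence to $\sqrt{|S||A|}$.

**Comparison with current state-of-the-art.** The closest work is Levy et al. (2026b). They measure the dynamics error by the Hellinger distance between trajectory distributions, using inequalities of Foster et al. (2021) and Chen et al. (2022), and they improve $H^4$ to $H^{3/2}$ for a retuned `OPO-CMDP`. Working with whole trajectories and with one error budget per context is already their approach. For the dynamics alone, the two conclusions of our Lemma 4.4 follow, up to constants, from their Lemma 3.5 and Corollary 3.2.

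Their analysis treats the losses separately. It imports a least squares guarantee, keeps a second budget for it, and transfers that budget to the estimated dynamics. In our proof the loss error only reduces the expected score, exactly as the transition error does. The separate least squares analysis and the transfer therefore disappear. The change-of-measure and data processing lemmas for the dynamics become the two terms of one identity, Equation (8).

**Exponential moment arguments.** Analyzing maximum likelihood through the square root of the likelihood ratio is classical; see Zhang (2006), and Foster et al. (2021) for adaptively collected data. Agarwal and Zhang (2022) and Chen et al. (2022) combine squared reward errors and transition log-likelihoods in the weights of posterior-type algorithms. Our score has the same form, and we use it only in the analysis. The bound on $\sum\sqrt{PP^\star}$ in Lemma 4.4 is Le Cam's inequality.

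**Contextual bandits.** Counterfactual bonuses are due to Xu and Zeevi (2020), and were extended to stochastic policies by Levy and Mansour (2026). The AM–GM argument for optimism and the logarithmic potential come from this line of work.

**Policy optimization in RL.** Lemma 4.2 is the regret decomposition of Shani et al. (2020), also used by Levy et al. (2026a). We include its proof.

## 2 Preliminaries

### 2.1 Episodic Loop-Free MDP

The finite state space $S$ is partitioned into layers $S_1=\{s_1\},S_2,\dots,S_{H+1}=\{s_{H+1}\}$. The action set $A$ is finite. We assume $|A|\ge2$, since otherwise the regret is zero.

Playing $a_h$ at $s_h\in S_h$ produces a loss $\ell_h\in[0,1]$ and a next state $s_{h+1}\in S_{h+1}$. They are drawn independently, from distributions that depend only on $(s_h,a_h)$. A state determines its layer, so we omit layer indices from functions of states. Pairs $(s,a)$ always have $s\ne s_{H+1}$.

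A policy $\pi$ assigns an action distribution $\pi(\cdot\mid s)$ to each state. The *occupancy measure* $q(s,a\mid\pi,P)$ is the probability that $\pi$ visits $(s,a)$ under dynamics $P$. It sums to one over each layer, and hence to $H$ over all pairs. We write $PV(s,a)=\sum_{s'}P(s'\mid s,a)V(s')$ and $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$.

### 2.2 Stochastic Contextual MDP (CMDP)

Each context $c$ in a finite set $\mathcal C$ specifies such an MDP, on the same layers, with mean losses $f^\star_c$ and dynamics $P^\star_c$. Let $V^\pi_c$ be the expected total loss of $\pi$ in this MDP, and let $\pi^\star_c$ minimize it.

In episode $t$ a context $c_t\sim\mathcal D$ is drawn independently of the past. The learner plays $\pi^t_{c_t}$ and observes $\sigma_t=(c_t,s^t_1,a^t_1,\ell^t_1,\dots,s^t_{H+1})$. The regret is
$$
\mathcal R_T=\sum_{t=1}^T r^t(c_t),\qquad r^t(c)=V_c^{\pi^t_c}-V_c^{\pi^\star_c}\in[0,H].
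$$
The symbol $\mathbb E_c$ denotes an average over $c\sim\mathcal D$ with the history held fixed.

### 2.3 Offline Function Approximation

The learner has a finite class $\mathcal F\ni f^\star$ of context-dependent loss functions with values in $[0,1]$. It also has a finite class $\mathcal P\ni P^\star$ of context-dependent dynamics that respect the layers. With ties broken deterministically, the oracles return
$$
\hat f^t\in\arg\min_{f\in\mathcal F}\sum_{i<t}\sum_{h=1}^H\big(f_{c_i}(s^i_h,a^i_h)-\ell^i_h\big)^2,\qquad
\hat P^t\in\arg\max_{P\in\mathcal P}\sum_{i<t}\sum_{h=1}^H\log P_{c_i}(s^i_{h+1}\mid s^i_h,a^i_h).
\tag{1}
$$

## 3 Main Result: The Regret of `OPO-CMDP`

We recall the algorithm as a recursion that defines $\pi^t_c$ for every context. The learner evaluates the recursion only at the contexts it observes.

> **Algorithm 1: `OPO-CMDP`** (Levy et al., 2026a). The parameters are $\eta,\beta_\ell,\beta_P>0$, and $\pi^1_c$ is uniform. For $t=1,2,\dots$:
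>
> **Bonus calculation.** Set
> $$\hat n^t_c(s,a)=1+\sum_{i<t}q(s,a\mid\pi^i_c,\hat P^t_c),\qquad b^t_{c,\beta}(s,a)=\min\Big\{1,\frac{\beta}{2\hat n^t_c(s,a)}\Big\},$$
> and let $b^t_c=b^t_{c,\beta_\ell}+2H\,b^t_{c,\beta_P}$.
>
> **Policy evaluation.** Going backwards from $\hat V^t_c(s_{H+1})=0$, set
> $$\hat Q^t_c=\max\{0,\ \hat f^t_c-b^t_c+\hat P^t_c\hat V^t_c\},\qquad \hat V^t_c(s)=\sum_a\pi^t_c(a\mid s)\hat Q^t_c(s,a).$$
>
> **Policy improvement.** Set $\pi^{t+1}_c(a\mid s)\propto\pi^t_c(a\mid s)\exp(-\eta\hat Q^t_c(s,a))$.

By induction, $\pi^t$ is determined by the episodes before $t$, and $\hat Q^t_c$ and $\hat V^t_c$ take values in $[0,H]$.

Fix $\delta\in(0,1)$ and write
$$
K=|S||A|\log(T+1),\qquad \Lambda=1+4\log\frac{2|\mathcal F||\mathcal P|}{\delta},\qquad B=\beta_\ell+2H\beta_P,\qquad \kappa=\frac1{\beta_\ell}+\frac{2H}{\beta_P}.
$$

**Theorem 3.1.** *Run Algorithm 1 with $\eta=\sqrt{2\log|A|/(H^2T)}$ and any $\beta_\ell,\beta_P>0$. With probability at least $1-\delta$,*
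$$
\mathcal R_T\le 4BK+4\kappa HT\Lambda+H^2\sqrt{2T\log|A|}+H\sqrt{2T\log(2/\delta)}.
\tag{2}
$$
*This bound has the following two consequences.*

*(a) Let $L=\log(128T^4H|\mathcal F||\mathcal P|/\delta^2)$, $\beta_\ell=\sqrt{5184\,TH^7L/(7K)}$ and $\beta_P=\sqrt{5184\,TH^6L/(14K)}$. Then*
$$
\mathcal R_T\le270H^4\sqrt{TKL}=O\Big(H^4\sqrt{T|S||A|\log(T+1)\log(TH|\mathcal F||\mathcal P|/\delta)}\Big).
$$

*(b) Let $\beta_\ell=\beta_P=\sqrt{TH\Lambda/K}$. Then $\mathcal R_T\le26H^{3/2}\sqrt{TK\Lambda}$.*

Part (a) is the main theorem of Levy et al. (2026a), with exactly their parameters. The horizon dependence in part (b) was first obtained by Levy et al. (2026b).

## 4 Regret Analysis

### 4.1 Proof Outline

Define the *error* of a candidate $(f,P)\in\mathcal F\times\mathcal P$ at a pair by
$$
d_c(s,a;f,P)=\max\Big\{|f_c(s,a)-f^\star_c(s,a)|,\ \mathrm{TV}\big(P_c(\cdot\mid s,a),P^\star_c(\cdot\mid s,a)\big)\Big\}\in[0,1].
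$$
Let $d^t_c(s,a)$ be the error of $(\hat f^t,\hat P^t)$. The *true count* is
$$
n^t_c(s,a)=1+\sum_{i<t}q(s,a\mid\pi^i_c,P^\star_c).
$$

The first lemma says that, up to a common slack, the bonus covers the error and decays with the true count.

**Lemma 4.1 (Two-sided bonus bound).** *There are history-dependent numbers $Z^t_c\ge0$ such that, for all $t$, $c$, $(s,a)$ and $\beta>0$,*
$$
d^t_c(s,a)-\frac{Z^t_c}{\beta}\ \le\ b^t_{c,\beta}(s,a)\ \le\ \frac{\beta}{n^t_c(s,a)}+\frac{Z^t_c}{\beta}.
\tag{3}
$$
*With probability at least $1-\delta/2$, they satisfy $\mathbb E_c[Z^t_c]\le\Lambda$ for all $t$.*

We prove this in Section 4.2. Given (3), each context can be analyzed as a tabular MDP. The argument is deterministic and appears in Appendix A.1.

**Lemma 4.2 (Regret of one context).** *For every context $c$,*
$$
\sum_{t=1}^Tr^t(c)\le4BK+4\kappa H\sum_{t=1}^TZ^t_c+H^2\sqrt{2T\log|A|}.
$$

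Averaging over $c$ and applying Azuma's inequality gives Theorem 3.1; see Appendix A.2.

### 4.2 Main Technical Novelty: One Score for Both Oracles

The *score* of a candidate $(f,P)$ on an episode $\sigma$ with context $c$ is $W_{f,P}(\sigma)=\prod_{h=1}^Hu_hv_h$, where
$$
u_h=\exp\Big(\big(f^\star_c(s_h,a_h)-\ell_h\big)^2-\big(f_c(s_h,a_h)-\ell_h\big)^2\Big),\qquad
v_h=\sqrt{\frac{P_c(s_{h+1}\mid s_h,a_h)}{P^\star_c(s_{h+1}\mid s_h,a_h)}}.
$$
The denominators are positive almost surely. By (1), each oracle fits the data at least as well as the truth does, so
$$
\prod_{i<t}W_{\hat f^t,\hat P^t}(\sigma_i)\ge1.
\tag{4}
$$
The *gap* of the candidate under a policy $\pi$ is
$$
g_c(\pi;f,P)=1-\mathbb E\big[W_{f,P}(\sigma)\big],
$$
where $\sigma$ is a fresh episode of $\pi$ in the true MDP of context $c$. The numbers in Lemma 4.1 are
$$
Z^t_c=1+4\sum_{i<t}g_c(\pi^i_c;\hat f^t,\hat P^t).
\tag{5}
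$$

We first show that they are small on average.

**Lemma 4.3.** *With probability at least $1-\delta/2$, we have $\mathbb E_c[Z^t_c]\le\Lambda$ for all $t$.*

*Proof.* Fix $(f,P)$ and let $\bar g_i=\mathbb E_c[g_c(\pi^i_c;f,P)]$. Given the episodes before $i$, the number $\bar g_i$ is fixed and $W_{f,P}(\sigma_i)$ has mean $1-\bar g_i\le e^{-\bar g_i}$. Hence
$$
M_t=\prod_{i<t}e^{\bar g_i}\,W_{f,P}(\sigma_i)
$$
is a nonnegative supermartingale starting at $1$. By Ville's inequality and a union bound, with probability at least $1-\delta/2$ we have $M_t\le2|\mathcal F||\mathcal P|/\delta$ for all $t$ and all candidates. For the candidate $(\hat f^t,\hat P^t)$, inequality (4) then gives $\sum_{i<t}\bar g_i\le\log(2|\mathcal F||\mathcal P|/\delta)$. ∎

Next we show that the gap controls both errors, and also compares the two occupancy measures.

**Lemma 4.4.** *Fix a context $c$, a policy $\pi$ and a candidate $(f,P)$. Write $g=g_c(\pi;f,P)$, $d=d_c(\cdot\,;f,P)$, $q=q(\cdot\mid\pi,P^\star_c)$ and $\hat q=q(\cdot\mid\pi,P_c)$. At every pair $(s,a)$,*
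$$
\hat q\,d^2\le4g\qquad\text{and}\qquad q\le2\hat q+4g.
$$

*Proof.* We omit $c$ from the notation.

*One step.* Condition on the episode up to $(s_h,a_h)=(s,a)$, and let $\Delta=f(s,a)-f^\star(s,a)$. Then $u_h=\exp\big(2\Delta(\ell_h-f^\star(s,a))-\Delta^2\big)$. By Hoeffding's lemma, its conditional mean is at most $e^{-\Delta^2/2}$.

Let $\theta$ be the total variation distance between $P(\cdot\mid s,a)$ and $P^\star(\cdot\mid s,a)$. By Cauchy–Schwarz, the conditional mean of $v_h$ is
$$
\sum_{s'}\sqrt{PP^\star}\le\Big(\sum_{s'}\min\{P,P^\star\}\Big)^{1/2}\Big(\sum_{s'}\max\{P,P^\star\}\Big)^{1/2}=\sqrt{(1-\theta)(1+\theta)}\le e^{-\theta^2/2},
$$
where $P$ and $P^\star$ are evaluated at $(s'\mid s,a)$. The loss and the next state are independent, so the conditional mean of $u_hv_h$ is at most
$$
\rho(s,a):=e^{-d(s,a)^2/2}\le1.
\tag{6}
$$

*One layer.* Fix $h$ and condition on the path $\tau=(s_1,a_1,\dots,s_h,a_h)$. Let $p(\tau)$ and $\hat p(\tau)$ be its probabilities when $\pi$ is played under $P^\star$ and under $P$. The score splits into three conditionally independent parts:

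- The product $v_1\cdots v_{h-1}$ equals $\sqrt{\hat p(\tau)/p(\tau)}$, because the policy factors cancel.
- The factors $u_1,\dots,u_{h-1}$ are independent, and each has mean at most $1$.
- The product $\prod_{k\ge h}u_kv_k$ has mean at most $\rho(s_h,a_h)$, by applying (6) to steps $H,H-1,\dots,h$.

Average over $\tau$, and apply Cauchy–Schwarz to the paths ending at each pair:
$$
1-g\ \le\ \sum_\tau\rho(s_h,a_h)\sqrt{p(\tau)\hat p(\tau)}\ \le\sum_{(s,a)\in S_h\times A}\rho\sqrt{q\hat q}.
\tag{7}
$$

*Completing the square.* Both $q$ and $\hat q$ sum to one over the layer, so (7) gives
$$
2g\ \ge\sum_{S_h\times A}\Big(q+\hat q-2\rho\sqrt{q\hat q}\Big)=\sum_{S_h\times A}\Big[\big(\sqrt q-\rho\sqrt{\hat q}\big)^2+(1-\rho^2)\,\hat q\Big].
\tag{8}
$$
All terms on the right are nonnegative, so each is at most $2g$. Since $d\le1$, we have $1-\rho^2=1-e^{-d^2}\ge d^2/2$, and the second term gives $\hat qd^2\le4g$. The first term gives $\sqrt q\le\sqrt{\hat q}+\sqrt{2g}$, and hence $q\le2\hat q+4g$. ∎

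*Proof of Lemma 4.1.* Gaps are nonnegative by (8), so $Z^t_c\ge0$. Lemma 4.3 bounds the average of $Z^t_c$. To prove (3), fix $t$, $c$, $(s,a)$ and $\beta$, and omit them from the notation. Apply Lemma 4.4 to the candidate $(\hat f^t,\hat P^t)$ and sum over the policies $\pi^i_c$ with $i<t$. Since $d\le1$, this gives
$$
\hat n\,d^2\le Z\qquad\text{and}\qquad n\le2\hat n+Z.
$$
By AM–GM,
$$
d\le\frac{\beta}{2\hat n}+\frac{\hat nd^2}{2\beta}\le\frac{\beta}{2\hat n}+\frac Z{2\beta}.
$$
Together with $d\le1$, this yields $d\le b+Z/\beta$.

For the other side, $2\hat nb\le\beta$ and $b\le1$ imply $nb^2\le(2\hat n+Z)b^2\le\beta b+Z$. By AM–GM again,
$$
b\le\frac{\beta}{2n}+\frac{nb^2}{2\beta}\le\frac\beta{2n}+\frac b2+\frac Z{2\beta}.
$$
Rearranging gives $b\le\beta/n+Z/\beta$. ∎

## 5 Discussion and Conclusion

The oracles enter the proof only through (4). Lemma 4.1 uses nothing about the policies except that each is determined before its episode begins. It therefore holds for any algorithm with these estimates and bonuses.

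The argument also recovers the separate dependence on the two classes in Theorem 5.1 of Levy et al. (2026b). Repeat Section 4.2 for the candidates $(f^\star,\hat P^t)$, with a union bound over $\mathcal P$ only. This proves (3) for the transition error alone, with $\Lambda_P=1+4\log(2|\mathcal P|/\delta)$ in place of $\Lambda$. Using that version for the $\beta_P$ bonus in Appendix A.1 replaces $\kappa\Lambda$ in (2) by $\Lambda/\beta_\ell+2H\Lambda_P/\beta_P$, and adds $\delta/2$ to the failure probability. The choices $\beta_\ell=\sqrt{TH\Lambda/K}$ and $\beta_P=\sqrt{TH\Lambda_P/K}$ then give
$$
\mathcal R_T=O\big(\sqrt{HTK\Lambda}+H^{3/2}\sqrt{TK\Lambda_P}\big).
$$

Levy et al. (2026b) obtain a linear dependence on $H$ with a different, value-iteration algorithm. Our proof pays the slack in (3) once per step, and does not give that rate.

## A Proofs

### A.1 Deriving the Regret of One Context

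*Proof of Lemma 4.2.* Fix $c$ and omit it. Adding (3) for $\beta_\ell$ to $2H$ times (3) for $\beta_P$ gives, at every pair,
$$
(1+2H)d^t-\kappa Z^t\le b^t\le B/n^t+\kappa Z^t.
$$
Let $x=f^\star+P^\star\hat V^t$ and $y=\hat f^t+\hat P^t\hat V^t$. Since $0\le\hat V^t\le H$, we have $x\ge0$ and
$$
|x-y|\le|\hat f^t-f^\star|+2H\,\mathrm{TV}(\hat P^t,P^\star)\le b^t+\kappa Z^t.
$$
The Bellman residual $\zeta^t:=x-\hat Q^t=\min\{x,\ x-y+b^t\}$ therefore satisfies
$$
-\kappa Z^t\ \le\ \zeta^t\ \le\ 2b^t+\kappa Z^t\ \le\ 2B/n^t+3\kappa Z^t.
\tag{9}
$$

For any policy $\pi$, telescoping $\hat V^t$ along an episode of $\pi$ in the true MDP gives
$$
\begin{aligned}
V^\pi-\hat V^t(s_1)&=\mathbb E\sum_{h=1}^H\big[f^\star(s_h,a_h)+\hat V^t(s_{h+1})-\hat V^t(s_h)\big]\\
&=\sum_{s,a}q(s,a\mid\pi,P^\star)\big[\zeta^t(s,a)+\hat Q^t(s,a)-\hat V^t(s)\big].
\end{aligned}
$$
For $\pi=\pi^t$, the terms $\hat Q^t-\hat V^t$ average to zero at each state. Let $q^t$ and $q^\star$ be the true occupancy measures of $\pi^t$ and $\pi^\star$, each of total mass $H$. Subtract the identity for $\pi^\star$ from the one for $\pi^t$ and apply (9):
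$$
r^t(c)\le2B\sum_{s,a}\frac{q^t(s,a)}{n^t(s,a)}+4\kappa HZ^t+\sum_{s,a}q^\star(s,a)\big[\hat V^t(s)-\hat Q^t(s,a)\big].
\tag{10}
$$

Now sum over $t$. At each pair, $n^1=1$ and $n^{t+1}=n^t+q^t$. Since $z\le2\log(1+z)$ on $[0,1]$,
$$
\sum_{t=1}^T\frac{q^t}{n^t}\le2\sum_{t=1}^T\log\frac{n^{t+1}}{n^t}\le2\log(T+1).
$$
The first term of (10) thus contributes at most $4BK$. By Lemma B.1 and the choice of $\eta$, every pair satisfies
$$
\sum_{t=1}^T\big[\hat V^t(s)-\hat Q^t(s,a)\big]\le H\sqrt{2T\log|A|}.
$$
So the last term of (10) contributes at most $H^2\sqrt{2T\log|A|}$. ∎

### A.2 Deriving the Final Regret Bound

*Proof of Theorem 3.1.* The function $r^t$ is determined before episode $t$, and $c_t$ is independent of the past. Hence $r^t(c_t)-\mathbb E_c[r^t(c)]$ is a martingale difference sequence bounded by $H$ in absolute value. By Azuma's inequality, with probability at least $1-\delta/2$,
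$$
\mathcal R_T\le\mathbb E_c\Big[\sum_{t=1}^Tr^t(c)\Big]+H\sqrt{2T\log(2/\delta)}.
$$
Bound the sum by Lemma 4.2, and use $\mathbb E_c[Z^t_c]\le\Lambda$ from Lemma 4.1. A union bound proves (2).

It remains to substitute the parameters. Since $|S|\ge H+1$ and $|A|\ge2$, we have $K\ge\max\{2,H\log|A|\}$. Each $X\in\{L,\Lambda\}$ satisfies $X\ge\max\{2,\log(2/\delta)\}$. Each of the last two terms of (2) is therefore at most $H^{3/2}\sqrt{TKX}$.

In part (a), $B\le66H^4\sqrt{TL/K}$, $\kappa\le\frac17\sqrt{K/(TL)}$ and $\Lambda\le4L$. So the right side of (2) is at most $(264+3+2)H^4\sqrt{TKL}$. The asymptotic form follows because $L\le11\log(TH|\mathcal F||\mathcal P|/\delta)$ for $T\ge2$.

In part (b), each of the first two terms of (2) equals $4(1+2H)\sqrt{HTK\Lambda}$, which is at most $12H^{3/2}\sqrt{TK\Lambda}$. The total is at most $26H^{3/2}\sqrt{TK\Lambda}$. ∎

## B Auxiliary Lemmas

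### B.1 Exponential Weights

**Lemma B.1** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled). *Let $Q^1,\dots,Q^T\in[0,H]^A$ be any sequence and let $\eta>0$. Let $\pi^1$ be uniform on $A$, and let $\pi^{t+1}(a)\propto\pi^t(a)e^{-\eta Q^t(a)}$. Then every $a\in A$ satisfies*
$$
\sum_{t=1}^T\big(\langle\pi^t,Q^t\rangle-Q^t(a)\big)\le\frac{\log|A|}{\eta}+\frac{\eta H^2T}{8}.
$$

### B.2 Concentration Inequalities

**Lemma B.2** (Hoeffding, 1963). *If $X$ takes values in $[0,1]$, then $\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for all real $\lambda$.*

**Lemma B.3** (Ville, 1939). *A nonnegative supermartingale $(M_t)$ starting at $1$ satisfies $\Pr[\sup_tM_t\ge x]\le1/x$ for all $x>0$.*

**Lemma B.4** (Azuma, 1967). *Let $X_1,\dots,X_T$ be martingale differences with $|X_t|\le H$, and let $\delta'\in(0,1)$. With probability at least $1-\delta'$, we have $\sum_tX_t\le H\sqrt{2T\log(1/\delta')}$.*
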